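# Generalized sparsity and restricted isometry property: the exact power of the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Junge and Lee proved that group structured measurements have the restricted isometry property (RIP) on the sparsity model of any Banach space $X$ whose dual has type 2. Their number of measurements is proportional to $S$, the product of sparsity level and coherence, times the fifth power of a logarithm. The correct power is known to be one when $X$ is 2-uniformly convex. We show that the optimal power is governed by the modulus of convexity of $X$. Among $q$-uniformly convex spaces with a type 2 dual, order $\delta^{-2}S(\ln S)^{2-2/q}$ measurements are sufficient for distortion $\delta$, and are necessary in the worst case. Without a convexity assumption the power is exactly two. The lower bounds hold for the regular representation of every large finite group. They come from a James-type tree norm, which is compressed into low dimension by error-correcting codes and still has type 2. It follows that 2-convexity cannot be weakened in an inequality of Guédon, Mendelson, Pajor and Tomczak-Jaegermann.

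**Keywords** – Restricted isometry property, sparsity, type 2, uniform convexity, tree space. **Mathematics Subject Classification** – 46B07, 46B09, 94A20.

## 1 Introduction

A matrix has the *restricted isometry property* (RIP) on a cone if it nearly preserves the Euclidean norm there. Junge and Lee [14, 15] studied RIP on cones defined by a second norm. Let $K\subset B_2^N$ be a symmetric convex body, and let $X$ be $\mathbb R^N$ with unit ball $K$. A vector is *$(K,s)$-sparse* if $\|x\|_X\le\sqrt s\|x\|_2$. We assume that nonzero such vectors exist, and write
$$\delta_s(A)=\sup\Big\{\big|\|Ax\|_2^2-1\big| : \|x\|_X\le\sqrt s,\ \|x\|_2=1\Big\}.$$

**Definition 1.1** (Group structured measurements)**.** *Let $\sigma:G\to O_N$ be a representation of a finite group with $\sigma(g)K=K$ for all $g$. Let $\eta\in\mathbb R^N$ satisfy $\mathbb E\langle\eta,\sigma(g)x\rangle^2=\|x\|_2^2$ for all $x$, where $g$ is uniform on $G$. For independent uniform $g_1,\dots,g_m\in G$, put*
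$$Ax=m^{-1/2}\big(\langle\eta,\sigma(g_j)x\rangle\big)_{j=1}^m,\qquad S=s\|\eta\|_{X^*}^2 .$$

Note that $S\ge1$. The type 2 constant $T_2(Y)$ of a normed space $Y$ is the least $T$ such that $\mathbb E\|\sum\varepsilon_jy_j\|_Y^2\le T^2\sum\|y_j\|_Y^2$ for all finite sequences in $Y$, where the $\varepsilon_j$ are independent random signs.

**Theorem 1.2** (Junge and Lee [15, Theorem 1.3])**.** *Let $\delta,\zeta\in(0,1)$. Then $\delta_s(A)\le\delta$ with probability at least $1-\zeta$ if*
$$m\ge C\delta^{-2}S\max\big\{T_2(X^*)^2(1+\ln m)^5,\ \ln(\zeta^{-1})\big\}.$$

We ask what the exponent 5 should be. The known cases suggest the answer one. One logarithm is necessary because of the coupon collector problem. It is sufficient for Hilbert spaces [20] and for 2-uniformly convex spaces [9]. For $X=\ell_1^N$ and flat orthogonal transforms, Burstein, Iosevich and Krause [7] recently obtained the order $s\ln(2s)\ln(2eN/s)$ at fixed distortion, which matches the Walsh lower bound of [3] in its range. Since $T_2(\ell_\infty^N)^2$ has order $\ln N$, this again corresponds to exponent one.

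The answer is in fact two. Moreover, each exponent between one and two is optimal for one of the following classes.

**Definition 1.3** (Uniform convexity)**.** *Let $2\le q<\infty$ and $\kappa\ge1$. The space $X$ is $q$-convex with constant $\kappa$ if*
$$\Big\|\frac{x+y}2\Big\|_X^q+\kappa^{-q}\Big\|\frac{x-y}2\Big\|_X^q\le\frac{\|x\|_X^q+\|y\|_X^q}2,\qquad\forall x,y\in X. \tag{1}$$
*By convention, every space is $\infty$-convex with constant $1$.*

### 1.1 A sufficient number of measurements

**Theorem 1.4.** *In the setting of Definition 1.1, suppose that $T_2(X^*)\le T$ and that $X$ is $q$-convex with constant $\kappa$, where $2\le q\le\infty$. Let $\delta,\zeta\in(0,1)$. Then $\delta_s(A)\le\delta$ with probability at least $1-\zeta$ if*
$$m\ge C_T\,\delta^{-2}S\max\big\{\kappa^2(\ln eS)^{2-2/q},\ \ln(\zeta^{-1})\big\},$$
*where $C_T$ depends only on $T$.*

The case $q=\infty$ has exactly the hypotheses of Theorem 1.2. For $q>2$, the best earlier exponent that we know is three, which follows from the bound of Srebro, Sridharan and Tewari [22] for smooth losses. Remark 2.3 gives a version with the explicit factor $T^2$, at the cost of a squared iterated logarithm. We do not determine the optimal dependence on $T$ and $\kappa$.

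The proof combines three known ideas. We split measurements by magnitude, as in Bourgain [4] and Haviv and Regev [10]. We use the norm as a potential that limits the total complexity over all scales, as in Talagrand [23] and van Handel [24]; a different potential serves this purpose in [7]. Covering numbers are estimated by the convex separation argument of [1, 5].

### 1.2 A necessary number of measurements

Our main result is that Theorem 1.4 is sharp in $S$ and $\delta$ for every $q$.

**Theorem 1.5.** *There are numerical constants $c,C,N_0$ with the following property. Let $G$ be a group of order $N\ge N_0$, let $\sigma$ be its left regular representation on $\mathbb R^G$, and let $\eta=\sqrt Ne_1$, where $1$ is the identity of $G$. For each $2\le q\le\infty$ there is an invariant symmetric convex body $K\subset B_2^N$ such that:*

*i) $T_2(X^*)\le C$, and $X$ is $q$-convex with constant $1$;*

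*ii) for $s=4$, we have $cN\le S(\ln N)^{1-2/q}\le CN$;*

*iii) for each $m\ge1$, with probability at least $1-1/N$, some $(K,4)$-sparse unit vector $x$ satisfies*
$$\|Ax\|_2^2\le1-\min\Big\{1,\ c\sqrt{S(\ln eS)^{2-2/q}/m}\Big\}.$$

In particular, when $m\le c^2S(\ln eS)^{2-2/q}$, the kernel of $A$ contains a nonzero sparse vector with high probability. For $G=\mathbb Z_2^n$, an orthogonal change of basis turns $A$ into the ordinary partial Walsh–Hadamard transform.

The mechanism is as follows. A sample of size $cN\ln N$ misses many coordinates. On these coordinates we choose $d\asymp\ln N$ flat unit vectors of different heights, and each choice determines where the next vector may lie. The choices form a tree. We give the sum along each branch norm at most one, although its Euclidean norm is $\sqrt d$.

Norms built from segments of a tree go back to James [11]. That long sums of bounded norm are compatible with type 2 was discovered by James [12], and our norm is modeled on the variation spaces of Pisier and Xu [19]. Those constructions use a separate coordinate for each node, whereas our tree has at least $\exp(N^c)$ nodes and must fit in $\mathbb R^N$. The new ingredient is Theorem 3.2, which proves type 2 when branches only become gradually orthogonal after they separate. Finite $q$ is then reached through Pisier's interpolation with a Hilbert space [18].

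### 1.3 Random sums of squares

**Corollary 1.6.** *Let $X$ be finite dimensional and $q$-convex with constant $\kappa$, with $T_2(X^*)\le T$. For all $y_1,\dots,y_m\in X^*$,*
$$\mathbb E\sup_{x\in B_X}\Big|\sum_j\varepsilon_j\langle y_j,x\rangle^2\Big|\le C_T\,\kappa\,(\ln em)^{1-1/q}\max_j\|y_j\|_{X^*}\sup_{x\in B_X}\Big(\sum_j\langle y_j,x\rangle^2\Big)^{1/2}.$$
*For each $2\le q\le\infty$ and all large $m$, the reverse inequality holds with a numerical constant for some space with $\kappa=1$ and $T\le C$, and some $y_j$ that are not all zero.*

For $q=2$, the upper bound is the inequality of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [9]. The corollary shows that their factor $\sqrt{\ln m}$ fails for every weaker power type of convexity, even if the dual has type 2.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, and $B_X$ is the unit ball of $X$. Positive numerical constants are denoted by $c,C$, and constants depending only on $T$ by $C_T$. They may change between occurrences and are not optimized. The least number of balls of radius $t$ in a seminorm $|\cdot|$ that cover a set $B$ is $\mathcal N(B,|\cdot|,t)$. Symmetrization, the contraction principle and the equivalence of Gaussian moments are used as in [17].

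## 2 RIP on uniformly convex sparsity models

In this section $X$ is finite dimensional and $q$-convex with constant $\kappa$, and $T_2(X^*)\le T$. Given $y_1,\dots,y_m\in B_{X^*}$, we write $x(j)=\langle y_j,x\rangle$.

**Proposition 2.1.** *Let $0<\rho\le1$, $L=\ln(e/\rho)$ and $\mathcal B=\{x\in B_X:\sum_jx(j)^2\le\rho^2m\}$. Then*
$$\mathbb E\sup_{x\in\mathcal B}\Big|\sum_{j=1}^m\varepsilon_jx(j)^2\Big|\le C_T\,\kappa\,\rho\sqrt m\,L^{1-1/q}.$$

*Proof of Theorem 1.4.* By invariance, $y_j=\sigma(g_j)^*\eta/\|\eta\|_{X^*}$ lies in $B_{X^*}$. Given the sample, put $\rho^2=\min\{1,(1+\delta_s(A))/S\}$. Then $L\le\ln eS$, and $x/\sqrt s\in\mathcal B$ for every $(K,s)$-sparse unit vector $x$. Symmetrization and Proposition 2.1 give
$$\mathbb E\delta_s(A)\le\epsilon\sqrt{1+\mathbb E\delta_s(A)},\qquad\epsilon=C_T\kappa\sqrt{S/m}\,(\ln eS)^{1-1/q}.$$
Hence $\mathbb E\delta_s(A)\le\epsilon+\epsilon^2$.

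The variables $\langle\eta,\sigma(g_j)x\rangle^2$ lie in $[0,S]$ and have variance at most $S$. By Talagrand's inequality [6], with probability at least $1-\zeta$,
$$\delta_s(A)\le2\,\mathbb E\delta_s(A)+C\sqrt{S\ln(\zeta^{-1})/m}+CS\ln(\zeta^{-1})/m .$$
This is at most $\delta$ under the stated condition. $\square$

For $n\in[m]$, let $|x|_n$ be the average of the $n$ largest of the numbers $|x(j)|$. This is a seminorm, and
$$|x|_n\le t\quad\Longrightarrow\quad\#\{j:|x(j)|>t\}\le n-1. \tag{2}$$
The next lemma is proved at the end of the section.

**Lemma 2.2.** *For all $t>0$ and $n\in[m]$, we have $\ln\mathcal N(B_X,|\cdot|_n,t)\le C_Tt^{-2}\ln(2m/n)$.*

*Proof of Proposition 2.1.* Put $t_k=2^{-k}$, and let $k_*\le2L$ be the least $k\ge0$ with $t_k\le\rho$. Put $n_i=\lceil16^{-i}\rho^2m\rceil$, and let $i_*$ be the least $i\ge0$ with $n_i=1$. Then $\ln(2m/n_i)\le C(L+i)$.

**Step 1: approximations of small total complexity.** For $x\in\mathcal B$ we construct $z_0=0,z_1,\dots,z_{k_*}$ with $|x-z_k|_{n_0}\le t_k$.

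Given $z_{k-1}$, let $u_k$ be an element of least $X$-norm in the convex set
$$D_k=\{z:|z-z_{k-1}|_{n_0}\le2t_{k-1}\},$$
chosen as a function of $z_{k-1}$ alone. Let $x_k$ have least $X$-norm subject to $|x_k-x|_{n_0}\le t_k/2$. Then $x_k\in D_k$, so $\|u_k\|_X\le\|x_k\|_X\le1$. Put
$$a_k=1+\lfloor\|x_k-u_k\|_X/t_k\rfloor.$$
Choose $z_k$ with $|z_k-x_k|_{n_0}\le t_k/2$ from a fixed net of $u_k+a_kt_kB_X$. By Lemma 2.2, this net needs at most $\exp(C_TLa_k^2)$ points.

Let $\ell_k=a_1^2+\dots+a_k^2$, so that $k\le\ell_k\le12t_k^{-2}$. At most $2^\ell$ sequences of positive integers have sum of squares $\ell$. Thus, when $\ell_k=\ell$, the point $z_k$ belongs to a set $\mathcal Z_{k,\ell}$ that does not depend on $x$ and satisfies
$$\ln|\mathcal Z_{k,\ell}|\le C_TL\ell. \tag{3}$$

Suppose that $q<\infty$, and put $\nu(t)=\min\{\|z\|_X^q:|z-x|_{n_0}\le t\}\in[0,1]$. We have $|u_k-x|_{n_0}\le3t_{k-1}\le t_{k-3}$. The midpoint of $u_k$ and $x_k$ lies in $D_k$, so its norm is at least $\|u_k\|_X$. By (1),
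$$2(2\kappa)^{-q}\|x_k-u_k\|_X^q\le\|x_k\|_X^q-\|u_k\|_X^q\le\nu(t_{k+1})-\nu(t_{k-3}).$$
The right-hand sides sum to at most $4$. Hölder's inequality gives $\sum_k\|x_k-u_k\|_X^2\le8\kappa^2k_*^{1-2/q}$, and this bound is trivial for $q=\infty$. Therefore
$$\sum_{k=1}^{k_*}t_k^2\ell_k\le\frac43\sum_{k=1}^{k_*}t_k^2a_k^2\le C\kappa^2L^{1-2/q}. \tag{4}$$

**Step 2: locating the large measurements.** Fix $k\in[k_*]$ and set $z_{k,0}=z_k$. For $1\le i\le i_*$, choose $z_{k,i}$ with $|x-z_{k,i}|_{n_i}\le2^{-i}t_k$ from a fixed net given by Lemma 2.2. Define
$$U_{k,i}=\{j:|z_{k,i}(j)|>(5-3\cdot2^{-i})t_k\},\qquad J_{k,i}=U_{k,i}\setminus\bigcup_{i'<i}U_{k,i'} .$$
Since $n_{i_*}=1$, the disjoint sets $J_{k,0},\dots,J_{k,i_*}$ cover $\{j:|x(j)|>5t_k\}$.

By (2), $|J_{k,0}|\le\#\{j:|x(j)|>t_k\}+\rho^2m$. If $i\ge1$ and $j\in J_{k,i}$, then $|z_{k,i}(j)-z_{k,i-1}(j)|>3\cdot2^{-i}t_k$. So $j$ is exceptional in (2) for one of these two approximations of $x$. Consequently
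$$\sum_kt_k^2|J_{k,0}|\le2\rho^2m,\qquad|J_{k,i}|\le C16^{-i}\rho^2m\quad(i\ge1). \tag{5}$$
As $x$ varies, (3) and Lemma 2.2 show that $J_{k,i}$ takes at most $\exp(C_T4^it_k^{-2}(L+i))$ values.

**Step 3: summation.** For $|u|\le1$ we have $u^2=\psi(u)+\sum_{k=1}^{k_*}\phi_k(u)$, where
$$\psi(u)=\min\{u^2,25t_{k_*}^2\},\qquad\phi_k(u)=\min\{u^2,25t_{k-1}^2\}-\min\{u^2,25t_k^2\}.$$
The function $\psi$ is $10\rho$-Lipschitz. By contraction and type 2, it contributes at most $CT\rho\sqrt m$.

The function $\phi_k$ vanishes on $[-5t_k,5t_k]$, is $20t_k$-Lipschitz, and is bounded by $75t_k^2$. Set $R_k(\emptyset)=0$ and
$$R_k(J)=|J|^{-1/2}\sup_{x\in B_X}\Big|\sum_{j\in J}\varepsilon_j\phi_k(x(j))\Big| .$$
It remains to bound $\sup_x\sum_{k,i}|J_{k,i}|^{1/2}R_k(J_{k,i})$. Contraction, type 2 and the bounded differences inequality give
$$\mathbb P\big\{R_k(J)>CTt_k+Ct_k^2\sqrt u\big\}\le e^{-u},\qquad u>0. \tag{6}$$
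By (5), (6) and the count in Step 2, the terms with $i\ge1$ contribute in expectation at most
$$\sum_{k,i\ge1}4^{-i}\rho\sqrt m\cdot C_T2^it_k\sqrt{L+i}\le C_T\rho\sqrt{mL}.$$

For $i=0$, apply (6) with $u+k+\ell+\ln|\mathcal Z_{k,\ell}|$ in place of $u$, and take a union bound over $k$, $\ell$ and $\mathcal Z_{k,\ell}$. This gives a random variable $W\ge0$ with $\mathbb EW\le C$ such that, for all $x$ and $k$,
$$R_k(J_{k,0})\le t_k\big(CT+C_Tt_k\sqrt{L\ell_k}+t_kW\big).$$
The Cauchy–Schwarz inequality, (4) and (5) now yield
$$\sum_k|J_{k,0}|^{1/2}R_k(J_{k,0})\le C_T\rho\sqrt m\,\big(\sqrt L+\kappa L^{1-1/q}+W\big).$$
Since $q\ge2$, the proposition follows. $\square$

*Proof of Lemma 2.2.* Let $H(t)=\ln\mathcal N(B_X,|\cdot|_n,t)$. It vanishes for $t\ge1$, so fix $t<1$. Let $V\subset B_{X^*}$ be the convex hull of the vectors $n^{-1}\sum_{j\in J}\pm y_j$ with $|J|=n$. Then $|x|_n=\max_{v\in V}\langle v,x\rangle$.

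We first cover $V$ by Maurey's method. Each $v\in V$ is the mean of $\pm y_j$ under a law on $\{\pm\}\times[m]$ whose density with respect to the uniform law is at most $2m/n$. Let $l=\lceil(32T/t)^2\rceil$. By symmetrization, type 2 and Markov's inequality, the average of $l$ samples from this law is within $t/8$ of $v$ with probability at least $1/2$. Under the uniform law, the same event has probability at least $\frac12(n/2m)^l$. These events are disjoint for points more than $t/4$ apart. Hence $V$ contains a $t/4$-net $V'$ in the norm of $X^*$ with $|V'|\le2(2m/n)^l$.

Start from $x_1=0$. As long as possible, choose $x_i\in B_X$ at $|\cdot|_n$-distance more than $t$ from the convex hull of its predecessors. By separation, there is $v_i\in V'$ with $\langle v_i,x_i-x_{i'}\rangle>t/2$ for all $i'<i$. Each element of $V'$ can therefore be used at most $1+4/t$ times. So the process stops after $M$ steps, where $\ln M\le CT^2t^{-2}\ln(2m/n)$.

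There is an integer $k$, depending only on $T$, such that $\mathbb E\|\sum_{i\le k}\varepsilon_iw_i\|_X\le k/8$ for all $w_i\in B_X$. Otherwise, an $\ell_2$-sum of counterexamples would have a type 2 dual but no nontrivial type. This is impossible, because having nontrivial type is a self-dual property [8, Chapter 13].

By sampling again, every point of $\operatorname{conv}\{x_1,\dots,x_M\}$ is within $X$-distance $1/4$ of an average of $k$ of the $x_i$. Thus $M^k$ translates of $\frac14B_X+\{z:|z|_n\le t\}$ cover $B_X$, and
$$H(2t)\le C_Tt^{-2}\ln(2m/n)+H(4t).$$
Iteration proves the lemma. $\square$

**Remark 2.3.** The dependence on $T$ can be made explicit. Rudelson and Vershynin [21, (1.4)] proved that $\ln\mathcal N(B_X,|\cdot|_1,t)\le Cv\ln(em/t)(\ln em)^\epsilon$ for $0<\epsilon<1$, where $v$ is the shattering dimension at scale $c\epsilon t$. Type 2 gives $v\le CT^2(\epsilon t)^{-2}$. Take $\epsilon=1/\ln\ln(e^3m)$ and run the proof above with $n_0=1$ and $i_*=0$. Only radii $t\ge c\rho$ occur. The condition in Theorem 1.4 then becomes
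$$m\ge C\delta^{-2}S\max\big\{T^2\kappa^2(\ln em)^{2-2/q}(\ln\ln e^3m)^2,\ \ln(\zeta^{-1})\big\}.$$

## 3 Tree norms of type 2 over nearly orthogonal vectors

Let $\mathcal T$ be a finite tree with root $o$. The depth of a node $v$ is $|v|$, and $v|_h$ is its ancestor at depth $h$. A node counts as its own ancestor.

If $u$ is a proper ancestor of $v$, the *segment* $I=(u,v]$ is the set $\{v|_h:|u|<h\le|v|\}$. Its *$r$-extension* consists of $I$ and the $r-1$ nodes immediately above it, stopping at $o$ if $o$ is reached. A node other than $o$ is also regarded as a segment. In this section and the next,
$$r_j=2^j,\qquad n_j=2^{16j},\qquad j\ge0.$$
Segments are *$j$-separated* if their $r_j$-extensions are pairwise disjoint.

**Definition 3.1.** *Unit vectors $(f_v)_{v\ne o}$ in $\mathbb R^N$ form a nearly orthogonal tree if, for every $j$, all $j$-separated nodes $v,w$ satisfy $|\langle f_v,f_w\rangle|\le1/n_j$.*

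For any set $P$ of at most $n_j$ nodes that are $j$-separated, the Gram matrix then has norm at most 2. Hence
$$\sum_{v\in P}|\langle a,f_v\rangle|^2\le2\|a\|_2^2. \tag{7}$$
Put $f_I=\sum_{v\in I}f_v$ and define
$$V_j(a)^2=\max_{\mathcal I}\frac1{n_j}\sum_{I\in\mathcal I}|\langle a,f_I\rangle|^2,\qquad\|a\|_Y^2=\|a\|_2^2+\sum_{j\ge0}n_j^{1/2}V_j(a)^2, \tag{8}$$
where $\mathcal I$ runs over $j$-separated families of at most $n_j$ segments. The series converges, because for large $j$ every extension contains $o$, so that $|\mathcal I|\le1$.

**Theorem 3.2.** *For every nearly orthogonal tree, $T_2(Y)\le C$.*

Fix $a_1,\dots,a_p\in\mathbb R^N$. Let $Z=\sum_l\gamma_la_l$ with independent standard Gaussian $\gamma_l$, and set
$$\beta^2=\sum_l\|a_l\|_2^2,\qquad\tau_j^2=\sum_lV_j(a_l)^2 .$$
The following lemma shows that $Z$ is small away from a few deterministic nodes.

**Lemma 3.3.** *There are sets $\{o\}=M_0\subset M_1\subset\dots\subset\mathcal T$ with $|M_j|\le3n_j$ such that:*

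*i) if the $r_j$-extension of a segment $I$ misses $M_j$, then $\mathbb E\langle Z,f_I\rangle^2\le\tau_j^2$;*

*ii) the maximum $\Lambda_j$ of $|\langle Z,f_v\rangle|$ over nodes whose $r_j$-extension misses $M_j$ satisfies $\|\Lambda_j\|_{L_2}\le C\beta r_j^{-6}$. An empty maximum is zero.*

*Proof.* Fix $j$ and write $r=r_j$, $n=n_j$.

By the definition of $\tau_j$, a $j$-separated family of segments with $\mathbb E\langle Z,f_I\rangle^2>\tau_j^2$ has fewer than $n$ members. Among the extensions of all such segments, choose one whose top node is deepest. Mark that node, discard all extensions containing it, and repeat. Any remaining extension that meets the chosen one contains the marked node. So the chosen extensions are disjoint, and fewer than $n$ nodes are marked. This gives i).

For a set $U$ of nodes other than $o$, let
$$Z_U=\max\big\{|\langle Z,f_v\rangle|:\ v\text{ is a descendant of some }u\in U\text{ with }|v|=|u|+r-1\big\}.$$
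The set function $\varphi(U)=\mathbb EZ_U^2$ is subadditive. Divide the nodes other than $o$ into $r$ classes according to depth modulo $r$. Within a class, nodes $v$ arising from different $u$ are $j$-separated.

If $U_1,\dots,U_{n/r}$ are disjoint subsets of one class, apply (7) to the maximizing nodes. This gives $\sum_i\varphi(U_i)\le2\beta^2$. So a class contains fewer than $n/r$ disjoint sets with $\varphi>\mu$, where $\mu=2\beta^2r/n$.

Mark $o$ and every $u$ with $\varphi(\{u\})>\mu$. These are at most $n$ nodes. In each class, group the other nodes greedily, closing a group as soon as its value of $\varphi$ exceeds $\mu$. Altogether there are at most $n$ groups, each with $\varphi\le2\mu$. By equivalence of Gaussian moments,
$$\Big\|\max_UZ_U\Big\|_{L_2}\le n^{1/16}\max_U\|Z_U\|_{L_{16}}\le Cn^{1/16}\sqrt\mu\le C\beta r^{-13/2},$$
where $U$ runs over the groups. Every node whose extension has no marked node occurs in one of these $Z_U$.

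Let $M_j$ consist of all nodes marked at stages $0,\dots,j$. Stage $0$ marks only $o$, and $|M_j|\le2\sum_{i\le j}n_i\le3n_j$. $\square$

*Proof of Theorem 3.2.* Put $\Phi(o)=0$ and $\Phi(v)=\langle Z,f_{(o,v]}\rangle$.

**Step 1: decomposing a branch.** Let $\pi_jv$ be the deepest ancestor of $v$ in $M_j$, and set
$$h_j(v)=\min\{|\pi_jv|+r_j-1,\ |v|\}.$$
This sequence is nondecreasing, starts at $0$, and eventually equals $|v|$.

For $w\in M_{j+1}$, let $\xi_j(w)$ be the sum of $\langle Z,f_{w|_h}\rangle$ over $|\pi_jw|+r_j-1<h\le|w|$. If this range is nonempty, it is a segment whose $r_j$-extension misses $M_j$. So $\xi_j(w)$ is a centered Gaussian variable of variance at most $\tau_j^2$.

Consider the ancestors of $v$ with depth in $(h_j(v),h_{j+1}(v)]$. Those of depth at most $|\pi_{j+1}v|$ contribute exactly $\xi_j(\pi_{j+1}v)$ to $\Phi(v)$. There are fewer than $r_{j+1}$ others, and the $r_j$-extension of each misses $M_j$. Hence, for every $i$,
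$$\Big|\Phi(v)-\Phi(v|_{h_i(v)})-\sum_{j\ge i}\xi_j(\pi_{j+1}v)\Big|\le\sum_{j\ge i}r_{j+1}\Lambda_j. \tag{9}$$

**Step 2: few segments are large.** For $w\in M_{j+1}\setminus\{o\}$, let $w^-$ be its deepest proper ancestor in $M_{j+1}$. For $j\ge i$ define
$$\lambda_{ij}=\Big(\frac{2^{j-i}}{n_i}\sum_{w\in M_{j+1}\setminus\{o\}}\big(\xi_j(w)^{16}+\xi_j(w^-)^{16}\big)\Big)^{1/16},\qquad\Theta_i=2\sum_{j\ge i}(\lambda_{ij}+r_{j+1}\Lambda_j).$$
Taking sixteenth moments gives
$$\|\lambda_{ij}\|_{L_2}\le C(2^{j-i}n_j/n_i)^{1/16}\tau_j\le C4^{j-i}\tau_j. \tag{10}$$
At most $2^{i-j}n_i$ nodes $w\in M_{j+1}\setminus\{o\}$ satisfy $\max\{|\xi_j(w)|,|\xi_j(w^-)|\}>\lambda_{ij}$. Let $E_i$ consist of these nodes for all $j\ge i$, together with $M_i$. Then $|E_i|\le5n_i$.

We claim that $|\langle Z,f_I\rangle|\le\Theta_i$ whenever the $r_i$-extension of $I=(u,v]$ misses $E_i$. In that case $\pi_iu=\pi_iv$ and $|\pi_iv|+r_i-1\le|u|$, so $u|_{h_i(u)}=v|_{h_i(v)}$. Subtract the expansions (9) for $v$ and $u$, and consider an index $j\ge i$.

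If $I$ misses $M_{j+1}$, the two terms $\xi_j$ cancel. Otherwise $\pi_{j+1}v\in I$, and $\pi_{j+1}u=w^-$ for the shallowest $w\in I\cap M_{j+1}$. Since $I$ misses $E_i$, both terms are at most $\lambda_{ij}$ in absolute value. This proves the claim.

We also have $|\langle Z,f_I\rangle|\le\Theta_0$ for *every* segment. This follows from (9), since $h_0=0$ and $\lambda_{0j}\ge\max_w|\xi_j(w)|$.

**Step 3: summation.** Let $\mathcal I$ be a $k$-separated family of at most $n_k$ segments. For $i\le k$ it is also $i$-separated, so at most $5n_i$ of its members have $|\langle Z,f_I\rangle|>\Theta_i$. Assign each member to the largest $i\le k$ with $|\langle Z,f_I\rangle|\le\Theta_i$. We obtain
$$n_kV_k(Z)^2\le n_k\Theta_k^2+\sum_{i<k}5n_{i+1}\Theta_i^2\le C\sum_{i\le k}n_i\Theta_i^2 .$$
Multiplying by $n_k^{-1/2}$ and summing over $k$ gives
$$\sum_kn_k^{1/2}V_k(Z)^2\le C\sum_in_i^{1/2}\Theta_i^2 .$$
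Since $n_i^{1/4}=16^i$, (10) and Lemma 3.3 imply
$$n_i^{1/4}\|\Theta_i\|_{L_2}\le C\sum_{j\ge i}4^{i-j}n_j^{1/4}\tau_j+C2^{-i}\beta .$$
By Young's convolution inequality,
$$\mathbb E\|Z\|_Y^2\le C\Big(\beta^2+\sum_jn_j^{1/2}\tau_j^2\Big)=C\sum_l\|a_l\|_Y^2 .$$
Finally, $\mathbb E\|\sum_l\varepsilon_la_l\|_Y^2\le\frac\pi2\mathbb E\|Z\|_Y^2$. $\square$

Formula (8) also defines a norm on $\mathbb C^N$. It is invariant under conjugation, and splitting into real and imaginary parts shows that it too has type 2 with a numerical constant. From now on $Y$ denotes this complex space.

## 4 Invariant sparsity models that require many measurements

We now place a nearly orthogonal tree inside the regular representation $\sigma(g)e_\omega=e_{g\omega}$.

**Lemma 4.1.** *Let $G$ be a group of sufficiently large order $N$. There are an integer $d$ with $c\ln N\le d\le C\ln N$, disjoint subsets of $G$ of size $2^d$ called cells, and a nearly orthogonal tree in $\mathbb R^G$ whose norm (8) has the following properties:*

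*i) it is invariant under $\sigma$;*

*ii) $\|e_\omega\|_Y\le2$ for all $\omega\in G$, and $\|a\|_2\le\|a\|_Y\le2\sqrt d\|a\|_2$ for all $a$;*

*iii) every set $U\subset G$ that meets all cells supports a real vector $F$ with $\|F\|_2^2=d$ and $\|F\|_{Y^*}\le1$.*

*Proof.* Given $d$, put $b=2^d$, $J=\lfloor\log_2d\rfloor$ and $p_k=2^{16d+k}$. A *word* of length $k\in[d]$ is a sequence $w=(w_1,\dots,w_k)$ with $w_l\in[b]^{p_l}$. There are at most $b^{2p_k}$ words of length $k$. We write $w|_l$ for the prefix of length $l$.

**Step 1: codes.** For $j\in[J]$, put
$$\alpha_j=n_j2^{2-r_j},\qquad Q_j=\lceil en_jb^{\alpha_j}\rceil .$$
Let $r_j\le k\le d$ and $t=p_k/n_j$, which is an integer. The proportion of strings in $[Q_j]^{p_k}$ that agree with a given string in at least $t$ places is at most
$$\binom{p_k}{t}Q_j^{-t}\le(en_j/Q_j)^t\le b^{-\alpha_jt}=b^{-2p_{k-r_j+1}} .$$
So we can greedily assign a string $\chi_{k,j}(w)\in[Q_j]^{p_k}$ to each word $w$ of length $k-r_j+1$, in such a way that the strings of distinct words agree in fewer than $p_k/n_j$ places.

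For a word $w$ of length $k$ and $i\in[p_k]$, let $\chi(w,i)\in\prod_j[Q_j]$ have $j$th entry $\chi_{k,j}(w|_{k-r_j+1})_i$. If $k<r_j$, take this entry to be $1$. Since $r_j\ge2$, the label $\chi(w,i)$ does not depend on $w_k$.

**Step 2: vectors.** Define
$$\Omega=\Big\{(k,i,\chi,z):k\in[d],\ i\in[p_k],\ \chi\in\prod_j[Q_j],\ z\in[b]\Big\}.$$
A cell is obtained by fixing $(k,i,\chi)$. For a word $w$ of length $k$, put
$$f_w=p_k^{-1/2}\sum_{i=1}^{p_k}e_{(k,\,i,\,\chi(w,i),\,w_{k,i})}.$$
Since $\sum_j\alpha_j\le C$ and $\sum_{j\le J}\ln(2en_j)\le Cd$, we have $|\Omega|\le2^{C_1d}$ for a numerical constant $C_1$. Choose $d=\lfloor\log_2N/(3C_1)\rfloor$, so that $|\Omega|^3\le N$.

We identify $\Omega$ with a subset of $G$ such that
$$|\Omega\cap g\Omega|\le2,\qquad\forall g\ne1. \tag{11}$$
To construct one, repeatedly add to the current set $W$ an element outside $WW^{-1}W$. Such a step creates at most two representations of any $g\ne1$ as $\omega\omega'^{-1}$. It creates none if $g$ was already represented.

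Let $\mathcal T$ consist of a root $o$ and all pairs $(g,w)$, with $g\in G$ and $w$ a word. The parent of $(g,w)$ is obtained by deleting the last block of $w$, and is $o$ if $w$ has length one. Put $f_{(g,w)}=\sigma(g)f_w$. The group acts on $\mathcal T$ by automorphisms compatible with these vectors, which gives i).

**Step 3: near orthogonality.** For $j=0$ there is nothing to check, and for $j>J$ every extension contains $o$. Let $j\in[J]$, and let $(g,w)$ and $(g',w')$ be $j$-separated. There are three cases.

- If $g\ne g'$, then (11) bounds the inner product by $2/p_1\le1/n_j$.
- If $g=g'$ and the lengths differ, the supports are disjoint.
- If $g=g'$ and both lengths equal $k$, then $k\ge r_j$ and the prefixes of length $k-r_j+1$ differ. The supports share fewer than $p_k/n_j$ points, by Step 1.

Thus Definition 3.1 is satisfied.

**Step 4: properties ii) and iii).** The vectors along a segment have disjoint supports, so at most one of them is nonzero at a given $\omega$. By (7), $n_jV_j(e_\omega)^2\le2$. Hence $\|e_\omega\|_Y^2\le1+2\sum_jn_j^{-1/2}\le4$.

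Next, $\|f_I\|_2^2\le d$ for every segment. If $j\ge1$ and $I,I'$ are $j$-separated, then $|\langle f_I,f_{I'}\rangle|\le d/n_j$. Indeed, within one translate only nodes of equal depth contribute, and for different translates (11) gives the bound $2/p_1$. The Gram matrix of a family in (8) therefore has norm at most $2d$. So $n_jV_j(a)^2\le2d\|a\|_2^2$, and ii) follows.

Suppose that $U$ meets all cells. Once $w_1,\dots,w_{k-1}$ are chosen, the cell $(k,i,\chi(w,i))$ is determined for each $i$. Choose $w_{k,i}$ so that the corresponding point of this cell lies in $U$. After $d$ steps, $F=\sum_{k=1}^df_{w|_k}$ is supported in $U$ and satisfies $\|F\|_2^2=d$. It is the sum over a segment, so $|\langle a,F\rangle|\le V_0(a)\le\|a\|_Y$. $\square$

**Lemma 4.2.** *In the setting of Lemma 4.1, let $2\le q\le\infty$. There is an invariant norm $\|\cdot\|_E$ on $\mathbb R^G$ that is $q$-convex with constant $1$ and satisfies $T_2(E^*)\le C$ and*
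$$1\le\|e_\omega\|_{E^*}\le2,\qquad\|x\|_2\le2d^{1/2-1/q}\|x\|_E,\qquad\|F\|_E\le d^{1/q} \tag{12}$$
*for all $\omega$, all $x$, and all $F$ as in Lemma 4.1 iii).*

*Proof.* Let $\theta=2/q$, and let $E_\theta=[Y^*,\ell_2]_\theta$ be the complex interpolation space, with the endpoint spaces used when $\theta\in\{0,1\}$. By [2, Chapters 4 and 5], its dual is $[Y,\ell_2]_\theta$, and operator bounds interpolate on vector-valued $L_p$ spaces.

Interpolating the map $(a_l)\mapsto\sum_l\varepsilon_la_l$ and using Theorem 3.2 gives $T_2(E_\theta^*)\le C$.

The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm at most $1$ on $\ell_\infty^2(Y^*)$ and norm $2^{-1/2}$ on $\ell_2^2(\ell_2)$. Its norm on $\ell_q^2(E_\theta)$ is therefore at most $2^{-1/q}$. This is (1) with $\kappa=1$.

Invariance and (12) follow from Lemma 4.1 by interpolating $\sigma(g)$ and the identity map, and from the inequality $\|x\|_{[E_0,E_1]_\theta}\le\|x\|_{E_0}^{1-\theta}\|x\|_{E_1}^\theta$.

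Let $E$ be the restriction of $E_\theta$ to $\mathbb R^G$. Conjugation is an isometry of $E_\theta$, so $E^*$ is the restriction of $E_\theta^*$ to $\mathbb R^G$. All the estimates pass to $E$. $\square$

*Proof of Theorem 1.5.* Define $\|x\|_X=2d^{1/2-1/q}\|x\|_E$. By (12), $K\subset B_2^N$, and each $F/\sqrt d$ is a $(K,4)$-sparse unit vector. For $s=4$,
$$S=Nd^{-(1-2/q)}\|e_1\|_{E^*}^2 .$$
This proves i) and ii), and shows that
$$S(\ln eS)^{2-2/q}\le CNd. \tag{13}$$

Let $\lambda=m/N$ and $\nu_\omega=\#\{j:g_j^{-1}=\omega\}$. Then $\|Ax\|_2^2=\lambda^{-1}\sum_\omega\nu_\omega x_\omega^2$. With $b=2^d$, put
$$\epsilon=\begin{cases}1,&\lambda\le\frac14\ln b,\\[2pt] \sqrt{\ln b/(18\lambda)},&\lambda>\frac14\ln b,\end{cases}\qquad U=\{\omega:\nu_\omega\le(1-\epsilon)\lambda\}.$$

Each point belongs to $U$ with probability at least $b^{-1/2}$. In the first case this follows from $(1-1/N)^m\ge e^{-2\lambda}$. In the second we use the reverse Chernoff bound of Klein and Young [16]. It states that a binomial variable with mean $\lambda$ and success probability at most $1/2$ is at most $(1-\epsilon)\lambda$ with probability at least $e^{-9\epsilon^2\lambda}$, provided that $\epsilon\le1/2$ and $\epsilon^2\lambda\ge3$. Both conditions hold for large $N$.

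Multinomial counts are negatively associated [13]. So a given cell misses $U$ with probability at most $(1-b^{-1/2})^b\le e^{-\sqrt b}$. For large $N$ we have $Ne^{-\sqrt b}\le1/N$. Thus $U$ meets every cell with probability at least $1-1/N$.

On this event, Lemma 4.1 provides a vector $x=F/\sqrt d$ supported in $U$, and $\|Ax\|_2^2\le1-\epsilon$. In both cases $\epsilon\ge\min\{1,c\sqrt{Nd/m}\}$. Together with (13), this proves iii). $\square$

*Proof of Corollary 1.6.* For the upper bound, normalize so that $\max_j\|y_j\|_{X^*}=1$. Then $\rho^2=m^{-1}\sup_{x\in B_X}\sum_j\langle y_j,x\rangle^2$ lies in $[1/m,1]$, and Proposition 2.1 applies with $\mathcal B=B_X$.

For the lower bound, take the space $E$ of Lemma 4.2 for a cyclic group of order $N=\lfloor\sqrt m\rfloor$. Let the list $(y_j)$ contain each vector $e_\omega/2$ exactly $\ell=\lfloor d/2\rfloor$ times, and pad it with zeros. By (12),
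$$\max_j\|y_j\|_{E^*}\le1,\qquad\sup_{x\in B_E}\sum_j\langle y_j,x\rangle^2\le\ell d^{1-2/q}.$$
Let $U$ be the set of $\omega$ whose $\ell$ signs all equal $+1$. It meets every cell with probability at least $1-N\exp(-2^{d/2})\ge1/2$. On this event, the vector $x=d^{-1/q}F\in B_E$ supported in $U$ satisfies
$$\sum_j\varepsilon_j\langle y_j,x\rangle^2=\tfrac14\ell d^{1-2/q}.$$
The factor in the inequality must therefore be at least $\frac18(\ell d^{1-2/q})^{1/2}\ge c(\ln m)^{1-1/q}$. $\square$
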